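# The Worst-Case Cost of Hyperscale Evolution Strategies: One Shared Matrix Product Fails and Two Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank evolution strategies (ES) such as EGGROLL reach very large populations because all members share one dense matrix product per layer and do little work of their own. We determine how much of Gaussian ES survives such sharing, for $n\times n$ layers in exact real arithmetic.

One shared product is not enough. For every large $N$ polynomial in $n$, there is a family of binary fitness functions on which one generation of $N$ Gaussian members finds a reward with constant probability. Every adaptive method with one shared product, polynomial population size and at most $n^2/\mathrm{polylog}(n)$ private linear operations per member needs $\Omega(N)$ generations to do so. This is the largest possible gap.

Two shared products are enough. We give a sampler that reuses one Gaussian matrix per layer throughout training and averages $\tilde O(n+n^2/N)$ private operations per member and token. Set-up and update add about $n$ tokens of private work per generation. For ES with centred ranking weights, any measurable fitness and any noise scale, the whole training run is within total variation $\varepsilon$ of the unmodified algorithm with independent dense perturbations. The cost is polylogarithmic in $1/\varepsilon$.

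## 1 Introduction

Evolution strategies need only forward evaluations, so they apply to quantised networks, symbolic components and outcome-only rewards (Salimans et al., 2017). Their standard form gives each member of the population an independent Gaussian perturbation. This suits accelerators poorly, because the members no longer share their weight matrices.

Sarkar et al. (2025) address this with EGGROLL. Each member adds a low-rank perturbation to a common matrix, so the population shares one dense product and can exceed a million members. Their analysis compares the *mean* update with that of Gaussian ES, either for locally smooth fitness with vanishing noise or as the rank tends to infinity. It leaves open whether a million cheap members are worth a million Gaussian ones when the fitness is discontinuous and the noise is finite. More generally, can any population that is evaluated like a batch of inference requests do what Gaussian ES does?

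We show that the answer depends on whether the members share one product or two.

With one product, a whole generation can be worth only a constant number of Gaussian samples (Theorem 1). The bound covers every linear circuit with at most $n^2/\mathrm{polylog}(n)$ gates placed around the shared matrix. This includes low-rank, sparse and butterfly perturbations, whether additive or multiplicative, and they may be chosen adaptively. For low-rank populations, the hard fitness is the indicator of a simple convex set.

With two products, nearly linear private work suffices once $N\ge n$, provided the update weights are not concentrated on a few members. We reproduce the joint law of the feedback and the update in total variation (Theorem 2). For ranking-based ES this extends to entire training runs on arbitrary measurable fitness (Theorem 3). The update rule is unchanged. Every probabilistic guarantee for the iterates of the dense algorithm therefore transfers, with its failure probability increased by $\varepsilon$.

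The main difficulty in the second result is that the update is a $d$-dimensional function of strongly dependent members, where $d$ is the number of weights. It could therefore expose the matrix they share. We prove that a weighted sum of Gaussians, each conditioned on its fitness, is dominated by a Gaussian-smoothed law up to a factor that does not depend on $d$. Earlier members then hide later ones. The $j$th member needs only $\tilde O(n+n^2/j)$ private work, and the second term sums to $\tilde O(n^2)$ over the population.

## 2 Preliminaries

### 2.1 Gaussian Evolution Strategies

A model has $\ell$ weight matrices with $d$ entries in total, and $\gamma=\mathcal N(0,I_d)$. We take the matrices to be square and state costs for one $n\times n$ matrix. Rectangular matrices reduce to this case, because Euclid's algorithm tiles an $m\times n$ matrix by squares whose sides sum to at most $m+n$.

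A generation of Gaussian ES draws $E_1,\dots,E_N$ independently from $\gamma$ and evaluates the model at $M+\sigma E_i$. From the feedback $y=(y_1,\dots,y_N)$ it computes weights $w(y)\in\mathbb R^N$ and passes
$$g=\sum_{i=1}^N w_i(y)\,E_i$$
to an optimiser.

Feedback may be random. After conditioning on common randomness such as a minibatch, we assume that the $y_i$ are independent given the perturbations and that the law of $y_i$ depends only on $i$ and $E_i$. For example, $y_i$ may hold both values of an antithetic pair.

A weight vector is **$\kappa$-balanced** if
$$\max_i w_i^2\le\frac{\kappa}{N}\sum_i w_i^2 .$$
**Ranking-based ES** sorts the members by a real-valued fitness, breaks ties by index, and gives a fixed weight $u_j$ to the member in place $j$. The usual centred weights $u_j\propto j-\frac{N+1}{2}$ are $3$-balanced.

### 2.2 Shared Products and Private Work

A *gate* computes $\alpha x+\alpha'x'$ from two earlier values, with arbitrary real constants. A generation uses $t$ **shared products** if there are common $n\times n$ matrices $S_1,\dots,S_t$ such that each member's map $u\mapsto W_iu$ is computed by gates and one call to each $S_j$. The gates are that member's **private work**, paid once per token. Calls to $S_j$ can be batched over the population into one matrix multiplication.

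| Method | Shared products | Private gates per member |
|---|---|---|
| Independent Gaussian perturbations | 1 | $O(n^2)$ |
| EGGROLL at rank $r$ | 1 | $O(rn)$ |
| Flipout | 2 | $O(n)$ |
| Algorithm 1 | 2 | $\tilde O(n+\kappa n^2/N)$ on average |

## 3 Related Work

### 3.1 Structured Perturbations

The closest construction is Flipout (Wen et al., 2018), which multiplies a shared Gaussian matrix by private signs on both sides. Our sampler inherits this two-product form. Flipout has exact Gaussian marginals, but its members remain dependent and its variance has a floor. If the fitness depends only on $|E_{11}|$, for instance, all members receive the same value.

Kaya and Hashemi (2026) compute the mean field of EGGROLL at finite rank and noise. They show that it can be nonconservative, while its variance on affine objectives is close to that of dense ES. Their results concern specific estimators, whereas Theorem 1 concerns all one-product algorithms.

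Local reparameterisation (Kingma et al., 2015) and lazy sampling (Lu, 2021) reproduce Gaussian matrix–vector products exactly. The first requires each matrix to be used once, and the cost per product of the second grows with the number of uses. Trapdoored matrices (Vaikuntanathan and Zamir, 2025) are fast and look random to efficient tests under cryptographic assumptions. Our results are unconditional and allow arbitrary fitness.

### 3.2 Pseudorandomness and Parallel Lower Bounds

Reusing one long random string with many short seeds is the idea of Nisan and Zuckerman (1996). Here the reuse must also be compatible with a shared matrix product. Lemma 6 is a soft-covering estimate in the spirit of Wyner (1975). Ailon and Chazelle (2009) suggested Kac's walk as a fast random rotation. Changing a spectrum by interlacing rank-one updates is classical (Golub, 1973; Thompson, 1976).

Lower bounds for parallel optimisation hide random directions and use a "wall" to make distant queries uninformative (Bubeck et al., 2019). We use both devices. The new step is a wall that contains almost every Gaussian perturbation, yet confines every one-product population to a small cluster.

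## 4 The Two-Product Sampler

### 4.1 Construction

The sampler has three parameters: an error $\delta\in(0,1)$, an integer number of feedback bits $b\ge1$, and a balance $\kappa\ge1$. Set
$$L=\Big\lceil\log_2\frac{4N\ell}{\delta}\Big\rceil,\qquad \beta=b+L,\qquad q_j=\max\Big\{1,\Big\lfloor\frac{j-1}{8\kappa L}\Big\rfloor\Big\}.$$

A *Kac step* rotates a uniformly random pair of coordinates by a uniform angle. A *Kac matrix* is a product of $16n(\beta+1)$ independent Kac steps and a fair sign on the first coordinate. For $n=1$ it is only the sign.

> **Algorithm 1.** All draws are independent, including those for different weight matrices.
>
> **Once per run.** For each weight matrix, draw Haar $P,Q\in O(n)$ and the singular values $\Sigma$ of a standard Gaussian matrix. Put $G=P\Sigma Q^\top$.
>
> **Once per generation.** Put the members in a uniformly random order. For the member in position $j$ and each weight matrix:
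>
> 1. Draw fresh Gaussian singular values $\Sigma'$. Use Lemma 3 to find a low-rank $\Gamma$ such that $(I+\Gamma)G$ has singular values $\Sigma'$.
> 2. Draw Kac matrices $U,V$.
> 3. Split the coordinates into $\min(q_j,n)$ nearly equal blocks. Draw block-diagonal $D,D'$ with Haar orthogonal blocks.
> 4. Use the perturbation $E=D\,U\,(I+\Gamma)\,G\,V\,D'$.

We write $\omega$ for the collection of all triples $(P,\Sigma,Q)$. Each perturbation has law exactly $\gamma$. Steps 1 and 2 prevent the feedback from revealing $\omega$, and step 3 prevents the update from revealing it.

### 4.2 Cost of the Implementation

A member computes $Mu+\sigma DU(I+\Gamma)G(VD'u)$, so the two shared matrices are $M$ and $G$. The member in position $j$ uses $O(n\beta+n\operatorname{rank}\Gamma+n^2/q_j)$ gates. Lemma 4 gives $\mathbb E\operatorname{rank}\Gamma=O(\log^2 2n)$, and $\sum_j1/q_j=O(\kappa L^2)$. The expected private work, averaged over members, is therefore
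$$O\Big(n\,(b+L+\log^2 2n)+\frac{\kappa L^2n^2}{N}\Big).\tag{1}$$

Some work is done once per generation. Drawing $\Sigma'$ takes one singular value computation for a bidiagonal matrix per member (Dumitriu and Edelman, 2002). Forming $\Gamma,D,D'$ costs at most $O(n)$ times (1). So does assembling $g$, by applying the private gates to the columns and rows of $G$. These last two costs are absorbed when each member processes at least $n$ tokens.

## 5 Analysis

*The proofs are in Appendices A to D.*

### 5.1 One Shared Product

Consider a randomised algorithm that runs in generations. Using all earlier feedback, it chooses any shared matrix and any private circuits, and then sees the fitness of each member. Its other computation is free, and its budgets must hold for every sequence of answers. We scale so that $\sigma=1$.

**Theorem 1 (Population Collapse).** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge2$, $C\le N\le N'$ and*
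$$n\le k\le\frac{c\,n^2}{(\log n\,\log N\,\log N')^2}.$$
*There are a matrix $M$ and functions $f_\Theta:\mathbb R^{n\times n}\to\{0,1\}$, indexed by matrices with $\|\Theta\|_F=1$, with two properties.*

1. *For every $\Theta$, a Gaussian member $M+E$ has fitness $1$ with probability at least $1/N$.*
2. *Let $\Theta$ be uniform and unknown. Suppose an algorithm runs at most $R$ generations, each with one shared product and at most $N'$ members. Suppose at most $H$ members in total use more than $k$ private gates. Then it finds a member of fitness $1$ with probability at most $C(R+H)/N$.*

*Suppose instead that every member is the shared matrix plus a matrix of rank at most $r$, where $1\le r\le cn/(\log N\log N')$. Then both properties hold with no condition on $k$, with $H=0$ and $M=0$, and with each $f_\Theta$ the indicator of a convex set.*

One Gaussian generation succeeds with probability at least $1-1/e$, while cheap one-product populations need $\Omega(N)$ generations. No larger gap is possible, since $N$ generations can evaluate the $N$ Gaussian members one at a time.

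A larger population does not help. At rank one the bound persists up to $N'=\exp(cn/\log N)$ members per generation.

The low-rank hard instance uses only two norms and one inner product. We do not claim that the general hard instance is efficiently computable.

### 5.2 Two Shared Products

Throughout, the fitness and the optimiser have no access to $\omega$ beyond the quantities they are given.

**Theorem 2 (Simulation of a Generation).** *Suppose each $y_i$ takes at most $2^b$ values. Let $\eta$ be the probability under Gaussian ES that $w(y)$ is not $\kappa$-balanced. Let $(\tilde y,\tilde g)$ come from Algorithm 1, and let $(y,g)$ come from Gaussian ES independently of $\omega$. Then*
$$d_{\mathrm{TV}}\big((\omega,\tilde y,\tilde g),\,(\omega,y,g)\big)\le\delta+\eta .$$

The comparison includes $\omega$, so a generation reveals almost nothing about the shared noise. This is what allows the same $G$ to be reused. For ranking-based ES, the restriction to finitely many feedback values can also be removed.

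**Theorem 3 (Simulation of a Training Run).** *Consider $R$ generations of ranking-based ES with $\kappa$-balanced weights. The fitness is any measurable real-valued function, possibly random. The optimiser may choose the mean, noise scale and data by any measurable rule from earlier rankings and updates. For $\varepsilon\in(0,1)$, run Algorithm 1 with*
$$\delta=\frac{\varepsilon}{3R},\qquad b=\big\lceil\log_2\big(2\lceil N^2/\delta\rceil\big)\big\rceil .$$
*Then the joint law of all rankings, updates and iterates is within total variation $\varepsilon$ of its law under Gaussian ES. With $\Lambda=\log(2NR\ell/\varepsilon)$, the expected average private work per member and token is*
$$O\big(n(\Lambda+\log^2 2n)+\kappa\Lambda^2n^2/N\big).$$

For population sizes between $n$ and a polynomial in $n$, the theorems give two regimes.

**Regime I (One Product).** Reproducing the feedback of a single Gaussian generation, for all binary fitness functions, requires $\Omega(N)$ members with $n^2/\mathrm{polylog}(n)$ private gates each. Up to logarithms, this is the cost of independent dense perturbations.

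**Regime II (Two Products).** An average of $n\,\mathrm{polylog}(n)$ private gates reproduces that feedback. It also reproduces polynomially long runs with centred ranking weights, to any inverse-polynomial error.

## 6 Conclusion

Sharing one product can erase the benefit of a large population, however the cheap perturbations are designed. A second shared product recovers Gaussian ES with balanced weights in total variation, without smoothness or small noise.

The results have three limits. Theorem 1 is a worst-case statement about rare rewards, and is compatible with the good performance of EGGROLL on benchmarks. The cost of Algorithm 1 grows with $\kappa$, so it gives no saving when a few members carry the whole update. Finally, Algorithm 1 assumes exact arithmetic and has large constants. We report no experiments and claim no speed-up at present layer widths.

## A Notation

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. We write $\bar\Phi$ for the standard normal upper tail and $\varphi_v$ for the density of $\mathcal N(0,vI_d)$.

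For a signed measure $\mu$, $\|\mu\|_1$ is the total mass of $|\mu|$, so $d_{\mathrm{TV}}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. The image of $\mu$ under $x\mapsto wx$ is $w_\#\mu$, and $*$ denotes convolution.

## B One-Product Analysis

In this appendix $d=n^2$ and
$$a=\frac{n}{\sqrt{\log N\log N'}}.$$
Either hypothesis of Theorem 1 gives $n\ge(\log N)^2/c$. The hypothesis on $k$ also gives $n\sqrt k\log n\le\sqrt c\,a^2$.

### B.1 Differences Within a Generation

Call a member *cheap* if it uses at most $k$ private gates. We first show that the difference between two cheap members lies in a small set determined by either one of them, whatever the shared matrix is.

**Lemma 1 (Few Directions).** *There are a null set $\mathcal Z$ and a semialgebraic family of sets $\mathcal D(W)\subset\mathbb R^{n\times n}$ with two properties.*

1. *If $W,W'\notin\mathcal Z$ are cheap members of one generation, then $W'-W\in\mathcal D(W)$.*
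2. *The set $\{\Delta/\|\Delta\|:0\ne\Delta\in\mathcal D(W)\}$ has a $1/n$-net of $\exp(O(n\sqrt k\log n))$ unit vectors.*

*Proof.* Let $\mathcal C$ be the set of matrices computable with $k$ gates, allowing the constant $0$ as a value. There are at most $(n+k+1)^{2k+n}$ wirings. For each wiring, the entries are polynomials of degree at most $k$ in the $2k$ constants. By linearity, a cheap member has the form
$$W=ASB+F,\qquad A,B,F\in\mathcal C,$$
where $S$ is the shared matrix.

Put $h=\lceil\sqrt{2k+1}\rceil$ and $\mathcal Z=\mathcal C+\{X:\operatorname{rank}X\le n-h\}$. This semialgebraic set has dimension at most $2k+n^2-h^2<n^2$, so it is null.

If $W\notin\mathcal Z$, then $A$ and $B$ have corank less than $h$. Make each invertible by adding a matrix of rank less than $h$. This changes $ASB$ by a matrix of rank at most $2h$, which we absorb into $F$. Thus $W=ASB+F$ with $A,B$ invertible and
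$$A,B,F\in\mathcal C^+:=\mathcal C+\{X:\operatorname{rank}X\le2h\}.$$
Solving for $S$ proves the first property with
$$\mathcal D(W)=\big\{A'A^{-1}(W-F)B^{-1}B'+F'-W\big\},$$
where $A,B,F,A',B',F'$ range over $\mathcal C^+$ and $A,B$ are invertible.

For the second property, fix the six wirings and multiply by $\det A\det B$. This preserves directions up to sign. It gives a polynomial map $x(\theta)\in\mathbb R^d$ of degree $n^{O(1)}$ in $s=O(n\sqrt k)$ variables.

Consider the signs of the polynomials
$$x_i-\frac{m}{d^2}\,x_j,\qquad i,j\le d,\quad m\in\mathbb Z,\ |m|\le d^2 .$$
They determine a coordinate $x_j$ of largest modulus, its sign, and every ratio $x_i/x_j$ to within $d^{-2}$. Two nonzero vectors with the same signs therefore have directions within $2d^{-3/2}\le1/n$.

Any $p\ge s$ polynomials of degree at most $D$ in $s$ variables have at most $(O(Dp/s))^s$ sign patterns in $\{-,0,+\}^p$ (Warren, 1968; Pollack and Roy, 1993). Here that is $\exp(O(s\log n))$. Summing over the $\exp(O(k\log n))$ wirings and both signs completes the proof, since $k\le n\sqrt k$. ∎

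**Lemma 2 (The Wall).** *Under either hypothesis of Theorem 1, there are a matrix $M$ and a measurable set $K$ such that:*

1. *$\|W-M\|\le n+2\sqrt{\log N}$ for all $W\in K$;*
2. *$\mathbb P(M+E\in K)\ge1-1/N$ for $E\sim\gamma$;*
3. *any two cheap (respectively low-rank) members of one generation that lie in $K$ are at distance at most $2a$.*

*In the low-rank case, $M=0$ and $K$ is convex.*

*Proof.* In the low-rank case, intersect the ball in property 1 with $\{\|W\|_{\mathrm{op}}\le3\sqrt n\}$. By Gaussian concentration the complement has mass at most $N^{-2}+e^{-n/2}\le1/N$. Two members in $K$ differ by a matrix of rank at most $2r$ and operator norm at most $6\sqrt n$. Their distance is at most $6\sqrt{2rn}\le2a$.

In the general case, let $K$ consist of all $W\notin\mathcal Z$ that satisfy property 1 and
$$|\langle W-M,\Delta\rangle|\le a\|\Delta\|\quad\text{for all }\Delta\in\mathcal D(W).\tag{2}$$
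For cheap members $W,W'\in K$, put $\Delta=W'-W$. Lemma 1 gives $\Delta\in\mathcal D(W)$ and $-\Delta\in\mathcal D(W')$. Hence
$$\|\Delta\|^2=\langle W'-M,\Delta\rangle-\langle W-M,\Delta\rangle\le2a\|\Delta\|,$$
which is property 3.

For property 2, draw $M\sim\mathcal N(0,\tau^2I_d)$ with $\tau=8n/a$, independently of $E$, and let $W=M+E$. Then
$$E=\frac{W}{1+\tau^2}+Z,$$
where $Z$ is a centred Gaussian with covariance at most $I_d$ and is **independent of $W$**. Except with probability $2e^{-n^2/2}$, the first term has norm at most $2n/\tau=a/4$ and $\|Z\|\le2n$.

Condition on $W$ and take the net from Lemma 1. For small $c$, the probability that $|\langle Z,u\rangle|>a/2$ at some net point $u$ is at most
$$2\exp\big(O(n\sqrt k\log n)-a^2/8\big)\le2e^{-a^2/16}.$$
Outside these events, every unit direction $u$ of $\mathcal D(W)$ satisfies $|\langle E,u\rangle|\le a/4+a/2+2\le a$. So (2) holds.

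Since $a^2\ge n\ge(\log N)^2/c$, we obtain
$$\mathbb P(W\notin K)\le N^{-2}+2e^{-n^2/2}+2e^{-a^2/16}\le1/N.$$
Some fixed $M$ satisfies the same bound. ∎

### B.2 Proof of Theorem 1

Choose $t$ with $\bar\Phi(t)=2/N$. For large $N$ we have $\sqrt{\log N}\le t\le\sqrt{2\log N}$. With $M$ and $K$ from Lemma 2, define
$$f_\Theta(W)=\mathbf 1\{W\in K,\ \langle\Theta,W-M\rangle\ge t\}.$$
A Gaussian member succeeds with probability at least $2/N-1/N$. This is the first property.

Write $\Theta=Y/\|Y\|$ with $Y\sim\gamma$. The norm $\|Y\|$ is independent of $\Theta$, and Cantelli's inequality for $\|Y\|^2$ gives $\mathbb P(\|Y\|\ge n-1)\ge\frac12$. So for $\|X\|\le\rho$ and $u\ge0$,
$$\mathbb P(\langle\Theta,X\rangle\ge u)\le2\bar\Phi\big(u(n-1)/\rho\big).\tag{3}$$

Put $\zeta=8/\sqrt{\log N}\le12/t$. Since $n\ge(\log N)^2/c$, we have $(n-1)/(n+2\sqrt{\log N})\ge1-t^{-2}$. For every fixed $W\in K$, (3) and the Mills ratio bounds give
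$$\mathbb P(\langle\Theta,W-M\rangle\ge t-\zeta)\le2\bar\Phi(t-13/t)=O(1/N).\tag{4}$$
For $\|X\|\le2a$, (3) and $2\bar\Phi(x)\le e^{-x^2/2}$ give
$$\mathbb P(\langle\Theta,X\rangle\ge\zeta)\le\exp\Big(-\frac{\zeta^2n^2}{32a^2}\Big)=(N')^{-2}.\tag{5}$$

Fix the algorithm's randomness and run it with every answer equal to $0$. The resulting queries do not depend on $\Theta$. The real run agrees with this one until its first success, so it suffices to bound the probability that one of these queries succeeds.

In a given generation, pick one cheap member $W_0\in K$. If there is none, no cheap member can succeed. If a cheap member $W$ succeeds, then either $\langle\Theta,W_0-M\rangle\ge t-\zeta$ or $\langle\Theta,W-W_0\rangle\ge\zeta$. By Lemma 2, (4) and (5), the probability that any cheap member of this generation succeeds is at most $O(1/N)+1/N'=O(1/N)$.

By (4), each of the $H$ other members succeeds with probability $O(1/N)$. A union bound proves the second property. The low-rank case is identical, with every member counted as cheap. ∎

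## C Refreshing the Spectrum

Rotations preserve singular values, and the fitness may depend on them. This appendix shows that they can be resampled exactly at polylogarithmic expected rank.

Let $x_i$ and $x_i'$ be the squares of the entries of $\Sigma$ and $\Sigma'$. Almost surely these $2n$ numbers are distinct and positive. Let $F(x)$ and $F'(x)$ count the old and new values that are at most $x$.

**Lemma 3 (Exact Refresh).** *One can compute in $O(n^2)$ operations a factored matrix $\Gamma$ of rank at most $2\sup_x|F(x)-F'(x)|$ such that $(I+\Gamma)G$ has singular values $\Sigma'$. The matrix $(I+\Gamma)G$ is standard Gaussian.*

*Proof.* As $x$ increases, $F(x)-F'(x)$ performs a closed walk on $\mathbb Z$. Group its steps by the edge that they cross. There are at most $2\sup|F-F'|$ groups. In each group, old and new values alternate and are equally numerous.

For a group with old indices $\mathcal I$ and new indices $\mathcal J$, expand
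$$\frac{\prod_{j\in \mathcal J}(t-x'_j)}{\prod_{i\in \mathcal I}(t-x_i)}=1-\sum_{i\in \mathcal I}\frac{c_i}{t-x_i},\qquad c_i=-\frac{\prod_{j\in \mathcal J}(x_i-x_j')}{\prod_{m\in \mathcal I\setminus\{i\}}(x_i-x_m)} .$$
By interlacing, all the $c_i$ have the same sign $s$. Let $z_i=|c_i|^{1/2}$ on $\mathcal I$ and $z_i=0$ elsewhere. By the matrix determinant lemma, the $\mathcal I$-block of $\Sigma^2+szz^\top$ has eigenvalues $(x'_j)_{j\in \mathcal J}$.

Put $u=\Sigma^{-1}z$. The matrix $I+suu^\top=\Sigma^{-1}(\Sigma^2+szz^\top)\Sigma^{-1}$ is positive definite, so it has a square root of the form $I+\theta uu^\top$. Vectors from different groups have disjoint supports. Hence, summing over groups,
$$X=\Big(I+\sum\theta uu^\top\Big)\Sigma$$
has singular values $\Sigma'$.

Take $\Gamma=\sum\theta(Pu)(Pu)^\top$. The supports are disjoint, so all the vectors $Pu$ together cost $O(n^2)$. We have $(I+\Gamma)G=PXQ^\top$. Given $\Sigma$ and $\Sigma'$, Haar invariance shows that this has the law of $P\Sigma'Q^\top$. It is therefore standard Gaussian. ∎

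**Lemma 4 (Rank of the Refresh).** $\mathbb E\sup_x|F(x)-F'(x)|=O(\log^2 2n)$.

This is a form of the well-known rigidity of random matrix spectra. We include a short proof for the real square case.

*Proof.* Assume $n\ge2$. Superimpose independent squared singular values of real Gaussian matrices of sizes $n\times n$ and $(n+1)\times(n+1)$, and keep the even-numbered points. The result is the $n$-point unitary ensemble with weight $e^{-x}$ (Forrester and Rains, 2001, Theorem 4.3 with $\alpha=-\frac12$). Its counting function is $H=\lfloor(F+F_+)/2\rfloor$, where $F_+$ counts for the larger matrix.

This ensemble is determinantal. Its kernel $\mathsf K$ projects onto the first $n$ Laguerre functions. These are bounded by $1$, so $\mathsf K(s,s)\le n$. The count $H(x)$ is distributed as a sum of independent Bernoulli variables (Hough et al., 2006), with variance
$$V(x)=\iint_{s\le x<t}\mathsf K(s,t)^2\,ds\,dt .$$

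We claim that $V(x)=O(\log^2n)$ for $x\le n^2$. The strip $x-s\le1/n$ contributes at most $1$. Cover the rest by $O(\log n)$ strips $x-s\in[h/2,h]$.

By the Christoffel–Darboux formula, $(t-s)\mathsf K(s,t)$ has rank two. On one strip,
$$\frac1{t-s}=\sum_{m\ge0}\frac{(s-x+h)^m}{(t-x+h)^{m+1}}$$
is a geometric series with ratio in $[0,\frac12]$. Keeping $J=\lceil\log_2n\rceil$ terms approximates $\mathsf K$ by a kernel of rank at most $2J$, with pointwise error at most $|\mathsf K|/n$. The Hilbert–Schmidt error is at most $1$. This block of $\mathsf K$ has operator norm at most $1$, so its squared Hilbert–Schmidt norm is at most $2J+1$. Summing over strips proves the claim.

Jensen's inequality over $F_+$, together with $e^z\le1+z+z^2$ for $|z|\le1$, gives
$$\mathbb Ee^{\pm(F(x)-\mathbb EF(x))/2}\le e^{1/2}\,\mathbb Ee^{\pm(H(x)-\mathbb EH(x))}\le e^{1/2+V(x)} .$$
Choose $t_1,\dots,t_{n-1}$ with $\mathbb EF(t_j)=j$. Since $\mathbb E\sum_ix_i=n^2$, Markov's inequality gives $t_j\le n^2$. The exponential moment bound then yields $\mathbb E\max_j|F(t_j)-j|=O(\log^2n)$. By monotonicity, $\sup_x|F-\mathbb EF|$ exceeds this maximum by at most $1$. The same holds for $F'$. ∎

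## D Two-Product Analysis

Put $\lambda=e^{-4(\beta+1)}$, and note that $\ell\lambda^2\le1$.

### D.1 A Single Member

Fix a position with block parameter $q$. Let $\gamma^\omega$ be the law of its perturbation given $\omega$, and define $(\mathcal Ah)(\omega)=\int h\,d\gamma^\omega$.

For the $m$th weight matrix, let $\mathsf E_m$ integrate that matrix out under $\gamma$, and let $\Pi_m$ average over its block rotations $X\mapsto DXD'$. Both are orthogonal projections on $L^2(\gamma)$. The operator
$$\mathcal T=\prod_{m=1}^\ell\big((1-\lambda)\mathsf E_m+\lambda\Pi_m\big)$$
is a contraction and preserves positivity.

**Lemma 5 (Contraction).** *For every $h\in L^2(\gamma)$,*
$$\Big\|\mathcal Ah-\int h\,d\gamma\Big\|_{L^2(\omega)}\le\lambda\,\|\mathcal Th\|_{L^2(\gamma)} .$$

*Proof.* First consider one weight matrix. A Kac step acts on $L^2(SO(n))$ as an average of orthogonal projections. Its spectral gap is $\frac{n+2}{2n(n-1)}\ge\frac1{2n}$ (Maslen, 2003; Carlen et al., 2003). The random sign averages over the two components of $O(n)$. So averaging over a Kac matrix differs from Haar averaging on $O(n)$ by at most
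$$\Big(1-\frac1{2n}\Big)^{16n(\beta+1)}\le\lambda^2$$
in operator norm. For $n=1$ the two averages coincide.

Apply this on each orbit of the left action and of the right action, which commute. The operator $\mathcal Kh(X)=\mathbb E\,h(UXV)$ fixes the functions of the singular values. It has norm at most $\lambda^2$ on their orthogonal complement.

Let $\mathcal Rh(\omega)=\mathbb E[h((I+\Gamma)G)\mid\omega]$. By Lemma 3, $\mathcal R$ is a mean-preserving contraction, and it sends every function of the singular values to its mean. Hence $\mathcal{RK}$ has norm at most $\lambda^2$ on mean-zero functions.

For all the matrices together, $\mathcal A=\bigotimes_m\mathcal R_m\mathcal K_m\Pi_m$. Take the orthogonal decomposition
$$\Pi_1\cdots\Pi_\ell\, h=\sum_{B\subseteq[\ell]}h_B,$$
where $h_B$ depends only on the matrices in $B$ and has mean zero in each of them. The images of the $h_B$ under $\bigotimes_m\mathcal R_m\mathcal K_m$ remain orthogonal, and $\mathcal Th=\sum_B\lambda^{|B|}h_B$. Therefore
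$$\Big\|\mathcal Ah-\int h\,d\gamma\Big\|_2^2\le\sum_{B\ne\emptyset}\lambda^{4|B|}\|h_B\|_2^2\le\lambda^2\|\mathcal Th\|_2^2.\qquad∎$$

The next lemma shows that a member is hidden when it is added to any measure dominated by a sufficiently wide Gaussian mixture.

**Lemma 6 (Hiding a Member).** *Let $0\le\psi\le1$ be measurable. Let $w\in\mathbb R$ and $v>0$ satisfy $\rho:=w^2/(v+w^2)\le1/(2q)$. Let $\alpha$ be a nonnegative measure with $\alpha\le A\,\xi*\mathcal N(0,vI_d)$, for a constant $A$ and a probability measure $\xi$. Then*
$$\mathbb E_\omega\big\|\alpha*w_\#(\psi\gamma^\omega-\psi\gamma)\big\|_1\le2A\lambda .$$

*Proof.* Choose a density $p$ of $\alpha$ with $p\le A\,\xi*\varphi_v$ everywhere. At the point $s$, the signed measure has density $\mathcal Ah_s-\int h_s\,d\gamma$, where $h_s(x)=\psi(x)p(s-wx)$.

Apply Lemma 5, and then use the positivity of $\mathcal T$ to replace $h_s$ by its upper bound. Minkowski's inequality and a translation of $s$ remove $\xi$. The quantity to be bounded is thus at most
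$$A\lambda\int\|\mathcal T\varphi_v(s-w\,\cdot)\|_2\,ds\le A\lambda\Big(\int\|\mathcal Tm_s\|_2^2\,\varphi_{v+w^2}(s)\,ds\Big)^{1/2},\tag{6}$$
where $m_s(x)=\varphi_v(s-wx)/\varphi_{v+w^2}(s)$ and the last step is Cauchy–Schwarz.

In the orthonormal Hermite basis, Mehler's formula reads
$$m_s(x)=\sum_{\mathbf k}\Big(\frac{w}{\sqrt{v+w^2}}\Big)^{|\mathbf k|}H_{\mathbf k}\Big(\frac{s}{\sqrt{v+w^2}}\Big)H_{\mathbf k}(x).$$
Each $\Pi_m$ preserves Hermite degree. The last integral in (6) therefore equals
$$\sum_{\mathbf k}\rho^{|\mathbf k|}\|\mathcal TH_{\mathbf k}\|_2^2=\prod_{m=1}^\ell\Big(1+\lambda^2\sum_{t\ge1}\rho^t\,\iota_{m,t}\Big),\tag{7}$$
where $\iota_{m,t}$ is the rank of $\Pi_m$ on the degree-$t$ Hermite space of the $m$th matrix. That space is equivariantly isomorphic to the homogeneous polynomials of degree $t$. So $\iota_{m,t}$ is the dimension of the space of such polynomials invariant under block rotations.

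Invariant tensors of an orthogonal group are spanned by pairings (Weyl, 1939). For the block group, each pair carries the label of one block. A pairing of row indices and a pairing of column indices together form even cycles. The invariant polynomials are therefore spanned by products of traces
$$\operatorname{tr}\big(J_{a_1}XJ_{b_1}X^\top\cdots J_{a_r}XJ_{b_r}X^\top\big),$$
where the $J$'s are the coordinate projections onto the blocks.

There are no such products in odd degree. In degree $2t$ there are at most $2^{t-1}$ lists of cycle lengths and $q^{2t}$ labellings. Since $q\rho\le\frac12$,
$$\sum_{t\ge1}\rho^t\iota_{m,t}\le\sum_{t\ge1}2^{t-1}4^{-t}=\tfrac12 .$$
Hence (7) is at most $(1+\lambda^2/2)^\ell\le e^{1/2}$, and (6) is at most $2A\lambda$. ∎

### D.2 The Population Smooths Itself

Conditioning on the feedback destroys Gaussianity. We show that the weighted sum still has the domination property needed in Lemma 6.

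**Lemma 7 (Dimension-Free Domination).** *Let $X_i\in\mathbb R^d$ be finitely many independent vectors, each with density at most $e^\beta$ with respect to $\gamma$. Let $v>0$, and suppose that $\max_iw_i^2\le v$ and $\sum_iw_i^2\ge2Lv$. Then the law of $\sum_iw_iX_i$ is a sum $\alpha+\alpha'$ of nonnegative measures with*
$$\|\alpha'\|_1\le2^{-L},\qquad\alpha\le2e^{2\beta+2}\,\xi*\mathcal N(0,vI_d)$$
*for some probability measure $\xi$.*

*Proof.* Greedily choose $L$ disjoint groups of indices, each with $v_l:=\sum w_i^2\in[v,2v)$. For one group, let
$$Y=v_l^{-1/2}\sum w_i(X_i-\mathbb EX_i).$$
Centring a vector lowers its relative entropy with respect to $\gamma$ by $\frac12\|\mathbb EX_i\|^2$. Each centred vector therefore has relative entropy at most $\beta$.

The Shannon–Stam inequality states that differential entropy satisfies $\mathrm h(\sum c_iX_i)\ge\sum c_i^2\,\mathrm h(X_i)$ for independent vectors when $\sum c_i^2=1$ (Dembo et al., 1991). Second moments of independent centred vectors add. Together these facts give $\mathrm{KL}(Y\,\|\,\gamma)\le\beta$.

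Let $r$ be the density of $Y$ with respect to $\gamma$. Since $r\log r\ge-1/e$, we have $\mathbb E(\log r(Y))_+\le\beta+1$. By Markov's inequality, $r(Y)\le e^{2\beta+2}$ with probability at least $\frac12$.

The law of the group's uncentred weighted sum therefore splits into nonnegative measures as $\mu_l=\alpha_l+\alpha_l'$, with
$$\|\alpha_l'\|_1\le\tfrac12,\qquad\alpha_l\le e^{2\beta+2}\,\mathcal N\big(m_l,(v_l-v)I_d\big)*\mathcal N(0,vI_d),$$
where $m_l$ is the mean of that sum. Now expand according to the first unprimed factor:
$$\mu_1*\cdots*\mu_L=\alpha'_1*\cdots*\alpha'_L+\sum_{l=1}^L\alpha'_1*\cdots*\alpha'_{l-1}*\alpha_l*\mu_{l+1}*\cdots*\mu_L .$$
The first term has mass at most $2^{-L}$. The $l$th summand is at most $e^{2\beta+2}\mathcal N(0,vI_d)$ convolved with a measure of mass at most $2^{1-l}$. These masses sum to at most $2$. Convolving with the law of the unused terms preserves both bounds. ∎

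### D.3 Proof of Theorem 2

Let $\psi_i(z\mid x)$ be the probability that member $i$ returns $z$ when its perturbation is $x$. Let $p_i(z)$ and $p_i^\omega(z)$ be the masses of $\psi_i(z\mid\cdot)\gamma$ and $\psi_i(z\mid\cdot)\gamma^\omega$, where $\gamma^\omega$ belongs to the position of member $i$. Let $\nu_{i,z}$ and $\nu^\omega_{i,z}$ be the normalised measures, taken to be $\gamma$ if the mass is zero. Lemma 5 gives
$$\mathbb E_\omega|p_i^\omega(z)-p_i(z)|\le\lambda.\tag{8}$$

**Replacing the feedback.** Given $\omega$ and the random order, the members are independent. By (8), replacing the law $\prod_ip_i^\omega$ of the feedback by $\prod_ip_i$ costs at most $N2^b\lambda$ in $\|\cdot\|_1$. Hence
$$2d_{\mathrm{TV}}\le N2^b\lambda+\mathbb E\,\Big\|\mathop{\ast}_{i}\,(w_i)_\#\nu^\omega_{i,y_i}-\mathop{\ast}_{i}\,(w_i)_\#\nu_{i,y_i}\Big\|_1.\tag{9}$$
In this expectation $y\sim\prod_ip_i$, the order and $\omega$ are independent, and $w=w(y)$.

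**Exceptional events.** Relabel the members by position, and put $\bar w=N^{-1}\sum_iw_i^2$. Call the feedback and order *good* if:

1. $w$ is $\kappa$-balanced;
2. $p_i(y_i)\ge e^{-\beta}$ for every $i$;
3. $\sum_{i<j}w_i^2\ge(j-1)\bar w/2$ whenever $j-1\ge8\kappa L$.

Condition 1 fails with probability $\eta$. Condition 2 fails with probability at most $N2^be^{-\beta}\le Ne^{-L}$.

If $\bar w=0$, then condition 3 holds and the norm in (9) vanishes. Otherwise, under condition 1, the numbers $w_i^2/(\kappa\bar w)$ lie in $[0,1]$ and have mean $1/\kappa$. The Chernoff bound applies to sampling without replacement (Hoeffding, 1963). So condition 3 fails at a given $j$ with probability at most $e^{-(j-1)/(8\kappa)}\le e^{-L}$.

The exceptional events therefore contribute at most $2\eta+4Ne^{-L}$ to (9).

**Replacing the members.** Fix good feedback and order with $\bar w>0$, and drop $y_j$ from the notation. Telescoping bounds the norm in (9) by
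$$\sum_{j=1}^N\big\|\tau_j*(w_j)_\#(\nu_j^\omega-\nu_j)\big\|_1,\qquad\tau_j=\mathop{\ast}_{i<j}\,(w_i)_\#\nu_i .\tag{10}$$
We have omitted the factors with $i>j$, since convolution with a probability measure does not increase the norm. Note that $\tau_j$ does not depend on $\omega$.

If $q_j=1$, then $D$ and $D'$ are Haar on $O(n)$ and the singular values are fresh. Thus $\gamma^\omega=\gamma$, and the $j$th term is zero.

If $q_j>1$, put $v=(j-1)\bar w/(4L)$. Then
$$\max_iw_i^2\le\kappa\bar w\le v,\qquad\sum_{i<j}w_i^2\ge2Lv,\qquad\frac{w_j^2}{v+w_j^2}\le\frac{4\kappa L}{j-1}\le\frac1{2q_j}.$$
By condition 2, each $\nu_i$ has density at most $e^\beta$ with respect to $\gamma$. Lemma 7 splits $\tau_j$ as $\alpha+\alpha'$, and $\alpha'$ contributes at most $2\cdot2^{-L}$ to the $j$th term.

For $\alpha$, use the identity
$$\nu_j^\omega-\nu_j=\frac{\psi_j\gamma^\omega-\psi_j\gamma}{p_j}+\Big(1-\frac{p_j^\omega}{p_j}\Big)\nu_j^\omega .$$
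Apply Lemma 6 with $A=2e^{2\beta+2}$ to the first part, and (8) to the second. The expected contribution of $\alpha$ is at most
$$e^\beta\lambda\,(4e^{2\beta+2}+1)\le5e^{-\beta-2}\le2^{-L}.$$
So (10) has expectation at most $3N2^{-L}$.

Finally $N2^b\lambda\le N2^{-L}$, so (9) gives
$$2d_{\mathrm{TV}}\le2\eta+8N2^{-L}\le2\eta+2\delta.\qquad∎$$

### D.4 Proof of Theorem 3

**One generation.** Let $\bar\mu$ be the average of the $N$ laws of the fitness values under Gaussian ES, and let $K=\lceil N^2/\delta\rceil$. Cut $\mathbb R$ at the quantiles of $\bar\mu$ of orders $1/K,\dots,(K-1)/K$. This gives at most $2K\le2^b$ cells. Each is a single point or an open interval of $\bar\mu$-mass at most $1/K$. The partition is used only in the proof.

Take the feedback to be the cell containing the fitness, and rank members by cell and then by index. The resulting weights are always $\kappa$-balanced, so Theorem 2 applies with $\eta=0$.

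This ranking agrees with the true ranking unless two members fall in the same open interval. Under Gaussian ES, that event has probability at most
$$\frac{N^2}{2}\sum_{I\text{ open}}\bar\mu(I)^2\le\frac{N^2}{2K}\le\frac\delta2 .$$
The event is determined by the cells, so under Algorithm 1 its probability is at most $3\delta/2$. By the triangle inequality, the two laws of $(\omega,\text{true ranking},g)$ are within $\delta/2+\delta+3\delta/2=3\delta$.

**The whole run.** Let $\mathcal H_t$ be the run that uses independent Gaussian perturbations in the first $t$ generations and Algorithm 1 afterwards. In $\mathcal H_{t-1}$ and $\mathcal H_t$, the history before generation $t$ has the same law and is independent of $\omega$.

Condition on this history and on the optimiser's choices for generation $t$. The two laws of $(\omega,\text{ranking},g)$ are then within $3\delta$. The remaining generations apply the same Markov kernel to $\omega$ and the history in both runs. Hence $d_{\mathrm{TV}}(\mathcal H_{t-1},\mathcal H_t)\le3\delta$, and
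$$d_{\mathrm{TV}}(\mathcal H_0,\mathcal H_R)\le3R\delta=\varepsilon.$$
The cost follows from (1), since $b$ and $L$ are $O(\Lambda)$. ∎
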